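# Sound and complete covariate selection for arbitrary covariate distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Entner, Hoyer and Spirtes gave two independence rules that decide, whenever independencies can decide it, if a treatment affects an outcome in the presence of latent confounders. Their theorem and its later extensions require faithfulness to a graph over all the covariates. We remove this requirement. The observed and latent covariates may have any joint distribution. We ask only that the independencies used do not result from a special choice of the treatment and outcome mechanisms, and we show that this holds generically. In this setting the original rules can return a wrong adjustment set and can miss a zero effect. We give three rules that are sound and complete, even against procedures that use the whole observed distribution. In particular, for noisy mechanisms we determine exactly which population and subgroup effects are identified. Some of them are identified although every set of covariates leaves confounding.

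## 1 INTRODUCTION

Observational studies commonly estimate the effect of a treatment $x$ on an outcome $y$ by comparing units that agree on some covariates. Omitting a common cause can bias the comparison, and so can including the wrong variable. A known causal graph tells the analyst which covariates to use (Pearl, 2009), but such a graph is rarely available.

Entner et al. (2013) showed that the data can sometimes take its place. For a pre-treatment covariate $w$ and a set $\mathcal Z$ of other such covariates, their rules are:

- **R1.** If $w\not\perp y\mid\mathcal Z$ and $w\perp y\mid\mathcal Z\cup\{x\}$, then $x$ affects $y$, and adjusting for $\mathcal Z$ gives the effect.
- **R2.** If $x\perp y\mid\mathcal Z$, or if $w\not\perp x\mid\mathcal Z$ and $w\perp y\mid\mathcal Z$, then there is no effect.

They proved these rules sound and complete when all variables, observed and latent, are faithful to a directed acyclic graph (DAG).

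This assumption constrains the relations among the covariates, which are of no interest in themselves and which often violate it. Dummy codes and derived scores are functions of other variables. Balanced sampling creates independencies by design. A latent factor may be active in one subgroup only.

In this paper we leave the distribution of the covariates unrestricted. Our hypothesis concerns only the mechanisms of $x$ and $y$, and its basic form is strictly weaker than faithfulness. We give sound and complete rules for deciding whether there is an effect, and these make the same decisions as R1 and R2 on faithful models. The size of the effect needs a third rule. It attaches a linear space of weight functions to the observed independencies. When the mechanisms are noisy and an effect has not been ruled out, a weighted effect is identified exactly if its weight lies in that space.

## 2 MODEL AND PROBLEM SETUP

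Let $\mathcal W$ be a finite set of observed covariates and $\mathcal U$ a set of latent ones. Together they form the *background*. All variables take values in standard Borel spaces, and $x$ and $y$ have at least two possible values. We write $P$ for the observed law of $(\mathcal W,x,y)$.

**Definition 1 (Model).** A *model* consists of an arbitrary law $Q$ of the background, two possibly overlapping subvectors $T$ and $S$ of the background, a kernel $\alpha(\cdot\mid T)$ generating $x$, and a kernel $\beta$ generating $y$. The latter has the form $\beta(\cdot\mid x,S)$ in a *causal* model and $\beta(\cdot\mid S)$ in a *null* model. An intervention on $x$ replaces $\alpha$.

This includes the DAG models of Entner et al., after latent descendants of $x$ and $y$ are integrated out. The law $Q$ may also arise from deterministic relations, from feedback, or from selection on background variables. In the last case effects refer to the selected population.

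A *stratum* is a value $z$ of a set $\mathcal Z\subseteq\mathcal W$; the empty set has one stratum. Let $Q_z$ be the conditional law of the background given $\mathcal Z=z$. An independence holds *at $z$* if it holds when $Q$ is replaced by $Q_z$. Ordinary independence given $\mathcal Z$ is thus independence at almost every $z$. Sets of strata of probability zero are ignored throughout.

A *statement* is an independence $v\perp v'\mid\mathcal C$, where $v,v'$ are distinct observed variables outside $\mathcal Z$ and $\mathcal C\subseteq\{x,y\}\setminus\{v,v'\}$. By the chain rule, every conditional independence among observed variables decomposes into such statements.

**Definition 2 (Stability).** A statement is *structural at $z$* if it holds at $z$ for all choices of $\alpha$ and $\beta$, with $Q$ and the arguments of the kernels fixed. A model is *stable* if every statement is structural at almost every stratum at which it holds.

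Call a model *noisy* if there are a constant $c\in(0,1)$ and distributions $\pi_0,\nu$, neither a point mass, with $P(x\in\cdot\mid\mathcal W)\ge c\pi_0$ almost surely and $\beta\ge c\nu$. Both properties are generic for every background.

**Theorem 1 (Genericity).** *Fix $Q$, $T$, $S$, and whether the model is null or causal.*

*(a) If $T,S,x,y$ have finite ranges, the model is stable and noisy for Lebesgue-almost all $(\alpha,\beta)$.*

*(b) In general there are kernels $\alpha^*,\beta^*$ such that, for every $(\alpha,\beta)$, the model with kernels $(1-\varepsilon)\alpha+\varepsilon\alpha^*$ and $(1-\varepsilon)\beta+\varepsilon\beta^*$ is stable and noisy for all but countably many $\varepsilon\in(0,1]$.*

Our results need less than stability, since the analyst may choose which independencies to rely on.

**Definition 3 (Trusted list).** A *trusted list* $\mathcal I$ specifies, for each $\mathcal Z$ and each statement of the forms
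$$x\perp y,\qquad w\perp y,\qquad w\perp y\mid x\qquad(w\in\mathcal W\setminus\mathcal Z),$$
a measurable set of strata at which the statement holds under $P$. The statement is *trusted* at these strata. A model *supports* $\mathcal I$ if it generates $P$ and each statement is structural wherever it is trusted.

Two lists are of special interest.

- The *ordinary list* trusts a statement when it holds at almost all strata of $\mathcal Z$. Every faithful DAG model supports its ordinary list, because a d-separation survives any change of kernels.
- The *full list* trusts each statement wherever it holds. Every stable model supports its full list, and hence every shorter list.

**Our only assumption is that the true model supports the chosen list.**

The first task is to output `±` (the model is causal), `0` (it is null), or `?`. The second is to find the size of the effect. Fix a bounded function $h$ and a distribution $\pi$ of treatment values satisfying the overlap condition $\pi\ll P(x\in\cdot\mid\mathcal W)$ almost surely. For an integrable weight $g(\mathcal W)$ put
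$$\theta(g)=E[\,g(\mathcal W)\,h(y)\mid \mathrm{do}(x\sim\pi)\,].\tag{1}$$
For a discrete treatment, $\pi$ may be a point mass. The weight $g=1$ gives the interventional distribution in the population, and normalized indicators give it in subgroups.

## 3 INFERENCE RULES

Fix a *witness* $w\in\mathcal W$ and a set $\mathcal Z\subseteq\mathcal W\setminus\{w\}$. We call a stratum $z$

- *certified* if $w\perp y\mid x$ is trusted at $z$, and $w\not\perp x$ at $z$;
- *linked* if $w\perp y\mid x$ or $w\perp y$ is trusted at $z$, and $w\perp(x,y)$ at $z$.

The rules range over all choices of $\mathcal Z$ and $w$.

**G1:** If $x\not\perp y$ on a set of certified strata of positive probability, infer `±`.

**G2:** If, on a set of strata of positive probability,

(i) $x\perp y$ is trusted, or

(ii) $w\perp y$ is trusted and $w\not\perp(x,y)$,

infer `0`, so that $\theta(g)=E[g\,h(y)]$ for all $g$.

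The output is `?` when neither rule applies.

**G3:** Suppose G2 does not apply. For bounded functions $k=k(w,\mathcal Z)$, set
$$\theta(g)=E[g\,m(\mathcal Z)]\quad\text{for }g=k\cdot1\{\mathcal Z\text{ is certified}\},\tag{2}$$
$$\theta(g)=0\quad\text{for }g=(k-E[k\mid\mathcal Z])\cdot1\{\mathcal Z\text{ is linked}\},\tag{3}$$
where $m(z)=\int E[h(y)\mid x=a,\mathcal Z=z]\,\pi(da)$. Let $\mathcal D$ be the closed linear span in $L^1(P_{\mathcal W})$ of these weights, taken over all pairs $(w,\mathcal Z)$. Extend $\theta$ to $\mathcal D$ by linearity and continuity.

The reason for these rules is a dichotomy. If $w\perp y\mid x$ is structural at $z$, then at $z$ at least one of the following holds:
$$\text{(C)}\quad S\perp(w,x),\qquad\qquad\text{(L)}\quad w\perp(x,S).$$
Under (C) the stratum is unconfounded. Under (L) it may be confounded, but the witness does not change the interventional distribution within it. Dependence between $w$ and $x$ excludes (L). In a faithful model, a d-separation makes the same alternative hold in all strata. For an arbitrary background the alternative can vary with $z$, so information must be collected stratum by stratum and then combined. If all strata of one set $\mathcal Z$ are certified, (2) with $k=1$ is the back-door formula.

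**Theorem 2 (Soundness).** *In every model that supports $\mathcal I$, the conclusions of G1, G2 and G3 are correct.*

The next theorem is our main result. All the models in it generate exactly the same $P$. It therefore limits every procedure, whether or not the procedure is based on independence tests.

**Theorem 3 (Completeness).** *Let a model $M$ support $\mathcal I$, and suppose that G2 does not apply.*

*(a) If G1 does not apply either, then both a null model and a causal model support $\mathcal I$. For the ordinary and full lists, given treatment values $a_0\ne a_1$, the causal model can be chosen with $P(y\mid\mathrm{do}(a_0))\ne P(y\mid\mathrm{do}(a_1))$.*

*(b) Suppose that $M$ is noisy and $h$ is not $\nu$-almost surely constant. Then $\theta(g)$ has the same value in all models supporting $\mathcal I$ if and only if $g\in\mathcal D$. In particular, $\theta(1)$ is identified if and only if $1\in\mathcal D$.*

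*(c) Suppose that $x$ has finite range; $M$ need not be noisy. Consider the joint laws of $(\mathcal W,x,(y_a)_a)$ such that $(\mathcal W,x,y_x)\sim P$ and $S=(y_a)_a$ satisfies (C) at certified strata and (L) at linked strata. The resulting families of laws of $(\mathcal W,y_a)$ are exactly the families $P(\mathcal W,y\mid\mathrm{do}(a))$ of models supporting $\mathcal I$.*

*(d) If $M$ is stable and $\mathcal I$ is the full list, then (a)–(c) remain true when only stable models are admitted.*

Part (d) says that nothing is gained by also trusting the other independencies, including those that condition on the outcome.

The proofs are in the Appendix. For (b), we separate $g$ from $\mathcal D$ by a bounded function of the covariates. We then use that function to alter the outcomes under treatments that were not received. The alteration leaves $P$ and every trusted independence intact, but it moves $\theta(g)$.

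The earlier decisions are recovered as a special case.

**Proposition 1.** *For a faithful DAG model and its ordinary list, G1 applies if and only if R1 does, and G2 applies if and only if R2 does.*

R1 also claims that strata with $w\perp x$ are unconfounded. This claim depends on faithfulness in the background, and Example 1 shows that it is false under our assumption.

## 4 PRACTICAL ALGORITHM

When the observed variables have finite ranges, the rules reduce to independence tests and linear algebra.

First find the certified and linked strata, and check G1 and G2. If G2 does not apply, form the following vectors on the support of $\mathcal W$, one for each value $v$ of the witness:

- $1\{w=v,\mathcal Z=z\}$ for each certified stratum $z$;
- $1\{w=v,\mathcal Z=z\}-P(v\mid z)\,1\{\mathcal Z=z\}$ for each linked stratum $z$.

These vectors span $\mathcal D$. Any representation of $g$ as a linear combination of them gives a formula for $\theta(g)$. If there is no representation, Theorem 3(c) gives sharp bounds by linear programming, since (C) and (L) are linear constraints once the law of $(\mathcal W,x)$ is fixed.

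There are exponentially many sets $\mathcal Z$, so one may wish to examine only small sets or well-populated strata. This just shortens the trusted list, and Theorem 3(a)–(c) applies to the shorter list. One may also add functions of the covariates to $\mathcal W$, such as thresholds or scores fixed in advance, because deterministic relations are allowed.

## 5 RELATED WORK

The closest work is that of Entner et al. (2013), on whose rules G1 and G2 are modeled. Li et al. (2025) showed that the search can be confined to Markov blankets without losing completeness. Liu et al. (2026) removed the pre-treatment assumption, and Garcez Vicente et al. (2026) allowed cycles among the covariates under $\sigma$-faithfulness. Chen and Mooij (2026) treat complete identification from ancestral graphs under selection bias. Huber and Kueck (2022) develop tests of the witness condition, assuming faithfulness. To infer causal structure from data, these approaches read the observed independencies as separations in a graph. We keep the pre-treatment assumption but need no graph on the covariates.

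Silva and Evans (2016), from whom we take the word "witness", relax faithfulness by allowing specified amounts of path cancellation, and they obtain bounds. Bucur et al. (2017) give a Bayesian treatment without strict faithfulness. Tikka et al. (2019) and Mokhtarian et al. (2022) use context-specific independencies to identify effects when the graph is given. To our knowledge, no earlier completeness theorem for this problem allows an unrestricted background.

Several of our tools are borrowed. Definition 2 adapts Pearl's (2009) notion of stability, varying two mechanisms where he varies all of them. Lemma 1 is related to the classical fact, going back to Yule (1903), that two variables which are independent both marginally and given a binary variable cannot both depend on it. The polynomial argument for Theorem 1 follows Meek (1995), and the interpolation of kernels follows Boeken et al. (2024). Altering unobserved outcomes is the idea behind the bounds of Manski (1990). Linear programs over response variables were used by Balke and Pearl (1997), and a latent copy of the treatment by Ilse et al. (2021).

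## 6 EXAMPLES

Here $x$ and $y$ are binary. In Examples 1–3 the kernels are generic, so the models are stable and noisy. We use the full list, and the independencies can be read from Table 1 in the Appendix.

**Example 1 (R1 returns a wrong set).** Let $w,z,u$ be independent fair bits, with $u$ latent. Consider the causal model with $S=u$ in which the latent variable $T$ equals $w$ when $z=0$ and equals $u$ when $z=1$. Then $w\perp y\mid x,z$ for all kernels, and generically $w\not\perp y\mid z$. So R1 declares $\{z\}$ admissible, although $u$ confounds the stratum $z=1$.

The only certified stratum is $z=0$, and the only linked one is $z=1$. Every $g\in\mathcal D$ therefore satisfies $E[g\,1\{z=1\}]=0$, and $1\notin\mathcal D$. The effect is known to exist and is identified for $z=0$, but $\theta(1)$ is not identified.

**Example 2 (Identification without an adjustment set).** Let $(z_1,z_2)$ be the dummy code of a factor with three equally likely levels. The latent variables $t,s\in\{-1,1\}$ have these conditional moments:

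| $(z_1,z_2)$ | $E\,t$ | $E\,s$ | $E\,ts$ |
|---|---|---|---|
| $(0,0)$ | $0$ | $0$ | $0$ |
| $(0,1)$ | $1/2$ | $1/2$ | $1/8$ |
| $(1,0)$ | $-1/2$ | $-1/2$ | $1/8$ |

Let $w$ be an independent fair bit, and take the causal model with $T=(w,t)$ and $S=s$. Among the unions of levels, $t\perp s$ holds exactly on $\{z_1=0\}$, on $\{z_2=0\}$, and on $\{z_1=z_2=0\}$. Every set of covariates thus leaves a confounded stratum. The ordinary list is empty, so neither R1 nor R2 applies.

However, $w$ certifies these three strata, and
$$1=1\{z_1=0\}+1\{z_2=0\}-1\{z_1=z_2=0\}.$$
Rule G3 gives
$$P(y\mid\mathrm{do}(x))=\tfrac23P(y\mid x,z_1=0)+\tfrac23P(y\mid x,z_2=0)-\tfrac13P(y\mid x,z_1=z_2=0).$$

**Example 3 (R2 misses a zero effect).** Let $(w,t,s)\in\{-1,1\}^3$ have probabilities $(1+ts/2+wts/4)/8$, with $t$ and $s$ latent. Take the null model with $T=t$ and $S=s$. The only statements that hold are $w\perp x$ and $w\perp y$, so R1 and R2 are silent. Since $w\not\perp(x,y)$, rule G2(ii) infers `0`. It does so even with the ordinary list.

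**Example 4 (Both mechanisms must be varied).** Take a null model in which $x$ copies a latent bit, while $w$ and $S$ are independently corrupted copies of that bit. Then $w\perp y\mid x$ for every $\beta$, and trusting this makes G1 wrong. Next take independent fair bits $w,u$, with $T=(u,uw)$ and $y=(1-u)x$. Then $w\perp y$ for every $\alpha$, and trusting this makes G2 wrong. So neither kernel can be held fixed in Definition 2.

## 7 CONCLUSIONS

Complete rules for covariate selection do not require any assumption on how the covariates were generated. Generic treatment and outcome mechanisms suffice. The rules must then be applied within strata, and the existence of an adjustment set is replaced by the condition $1\in\mathcal D$.

Our results concern the population distribution. We have not studied how to find certified strata from finite samples, which is likely to be delicate for continuous covariates. It also remains open how to extend Theorem 3 to post-treatment covariates with an unrestricted background.

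## APPENDIX: PROOFS

### Structural independencies

Independence *under the weight* $\omega\ge0$ means independence under the law with density $\omega/E\omega$. The letters $\varphi$ and $\psi$ denote measurable functions with values in $[0,1]$.

**Lemma 1.** *Let $A,A',H_1,H_2$ be random elements. Suppose that $A\perp A'$ under the weight $\lambda+\varphi(H_1)\psi(H_2)$ for all $\varphi,\psi$ and all $\lambda>0$. Then $A\perp(A',H_1,H_2)$ or $A'\perp(A,H_1,H_2)$.*

*Proof.* Let $f(A)$ and $f'(A')$ be bounded with mean zero, and put $\chi=\varphi\psi$. The hypothesis gives
$$(\lambda+E\chi)\,(\lambda E[ff']+E[\chi ff'])=E[\chi f]\,E[\chi f']\qquad\text{for all }\lambda>0.$$
Comparing coefficients of $\lambda$ yields $E[ff']=0$, then $E[\chi ff']=0$, and then $E[\chi f]\,E[\chi f']=0$.

Suppose that $E[\varphi_1\psi_1f]\ne0$ and $E[\varphi_2\psi_2f']\ne0$ for some choices of these functions. Along the segment from $(\varphi_1,\psi_1)$ to $(\varphi_2,\psi_2)$, both $E[\chi f]$ and $E[\chi f']$ are nonzero polynomials. Their product vanishes identically, which is impossible.

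By symmetry we may therefore assume $E[\chi f]=0$ for all $\chi$ and all centered $f$. Then $E[\chi ff']=0$ also for uncentered $f'$. Indicators of rectangles determine the joint law, so $A\perp(A',H_1,H_2)$. □

We often use the lemma with $H_2$ constant.

**Lemma 2.** *A statement is structural at $z$ if and only if its condition in Table 1 holds under $Q_z$.*

**Table 1.** Here $w,w'\in\mathcal W\setminus\mathcal Z$. A dagger means "or the same with $w$ and $w'$ exchanged".

| Row | Statement | Null model | Causal model |
|---|---|---|---|
| 1 | $w\perp w'$ | $w\perp w'$ | same |
| 2 | $w\perp x$ | $w\perp T$ | same |
| 3 | $w\perp w'\mid x$ | $w\perp(w',T)$ † | same |
| 4 | $x\perp y$ | $T\perp S$ | never |
| 5 | $w\perp y$ | $w\perp S$ | $w\perp(T,S)$ |
| 6 | $w\perp y\mid x$ | $w\perp(T,S)$ or $S\perp(w,T)$ | same |
| 7 | $w\perp x\mid y$ | $w\perp(T,S)$ or $T\perp(w,S)$ | $w\perp(T,S)$ |
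| 8 | $w\perp w'\mid y$ | $w\perp(w',S)$ † | $w\perp(w',T,S)$ † |
| 9 | $w\perp w'\mid x,y$ | $w\perp(w',T,S)$ † or $(w,T)\perp(w',S)$ † | same |

*Proof. Sufficiency.* Realize $x$ and $y$ as functions of their arguments and of independent noises $e$ and $e'$. If $(w,T)\perp(w',S)$, then $(w,x)\perp(w',S,e')$, and hence $w\perp(w',y)\mid x$. This covers the second alternative in row 9 and, with $w'$ constant, in row 6. Every other entry makes one side of the statement independent of all the other variables in the statement jointly.

*Necessity.* Fix values $a_0\ne a_1$ of $x$ and $b_0\ne b_1$ of $y$. We use only *two-valued kernels*, meaning kernels concentrated on these values. Write
$$\alpha(a_1\mid T)=\varphi(T),\qquad\beta(b_1\mid a_i,S)=\psi_i(S).$$
Unless stated otherwise we take $\psi_0=\psi_1=\psi$, which is allowed in both types of model.

Rows 1 and 2, and the null entries of rows 4 and 5, follow by varying $\varphi$ and $\psi$. In a causal model, row 4 fails for $\varphi=1/2$, $\psi_0=0$, $\psi_1=1$. For the causal entry of row 5 take $\psi_0=0$. Every bounded function of $w$ is then uncorrelated with every product $\varphi(T)\psi_1(S)$, so $w\perp(T,S)$.

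Conditioning on $x=a_1$ weights the background by $\varphi(T)$. Under every such weight, row 3 gives $w\perp w'$. Row 6 gives $w\perp S$, by varying $\psi$. Lemma 1 yields both conditions.

Conditioning on $y=b_1$ weights the background by $\psi(S)$, and the same argument gives the null entries of rows 7 and 8.

For the causal entry of row 7, first take $\psi_0=\psi_1=1$, which gives $w\perp T$. Then take $\psi_0=1$ and $\varphi\le1/2$. Given $(x,y)=(a_0,b_1)$, the variable $w$ has its original law. By the statement, it also has this law under the weight $\varphi\psi_1$, whenever that weight has positive mean. Hence $w\perp(T,S)$.

For the causal entry of row 8, take $\psi_0=\lambda/(1+\lambda)$ and $\psi_1=(\lambda+\psi)/(1+\lambda)$. Conditioning on $y=b_1$ gives a weight proportional to $\lambda+\varphi\psi$, and Lemma 1 applies.

In row 9, conditioning on $(a_1,b_1)$ gives the weight $\varphi\psi$. Fix a strictly positive $\varphi$ and apply Lemma 1 to the $\varphi$-weighted law. Under that law, $w\perp(w',S)$ or $w'\perp(w,S)$.

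One of these two alternatives holds for all strictly positive $\varphi$. Otherwise the first fails at some $\varphi_1$ and the second at some $\varphi_2$. Along the segment joining them, each alternative is a system of equations of degree at most two, so each holds at no more than two points. This is a contradiction.

Say the first alternative always holds. Applying Lemma 1 again, with $H_1=T$, gives $w\perp(w',T,S)$ or $(w,T)\perp(w',S)$. □

The proof also shows that a statement which holds at $z$ for all two-valued kernels is structural at $z$.

### Proof of Theorem 1 (Genericity)

There are finitely many statements and sets $\mathcal Z$. Independence can be checked on countable generating algebras, using jointly measurable conditional laws. Together with Lemma 2, this makes all the sets below measurable.

(a) At a stratum where a statement is not structural, the statement forces a nonzero polynomial in the kernel parameters to vanish. It therefore holds only on a null set of kernels. Fubini's theorem gives stability for almost all kernels. Almost all kernels are strictly positive, and so the model is also noisy.

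(b) We first construct one stable pair. Let $E_1,E_2,\dots$ enumerate a countable algebra generating the measurable sets of values of $T$. Put
$$\varphi=\tfrac14+\sum_{i\ge1}2^{-i-1}\xi_i1_{E_i},$$
with independent $\xi_i$ uniform on $[0,1]$. Define $\psi_0$ and $\psi_1$ likewise, using further independent coefficients, with $\psi_0=\psi_1$ in a null model. Write $\xi$ for the whole sequence of coefficients.

Fix a statement that is not structural at $z$. It fails for some two-valued kernels. So for these kernels an expression
$$\Delta=\Pr(v\in F,v'\in F',\mathcal C=r)\Pr(\mathcal C=r)-\Pr(v\in F,\mathcal C=r)\Pr(v'\in F',\mathcal C=r)$$
is nonzero at $z$. This expression is polynomial in $(\varphi,\psi_0,\psi_1)$ and continuous under bounded $L^1$ convergence.

By approximation with simple functions, $\Delta\ne0$ at some finitely supported real sequence $\xi$. Since $\Delta$ is a polynomial in those coordinates, we can choose them in $[0,1]$. For large $N$, changing the coordinates beyond $N$ moves the three functions uniformly little, so $\Delta$ stays nonzero. Thus, whatever those later coordinates are, $\Delta$ is a nonzero polynomial in the first $N$. Hence $\Delta\ne0$ almost surely.

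By Fubini's theorem, almost every $\xi$ gives a stable model. Fix such a $\xi$, and call its kernels $(\alpha^*,\beta^*)$.

Along the stated segment, the law at $z$ is a combination of four fixed laws, with coefficients quadratic in $\varepsilon$. Replace the four probabilities in $\Delta$ by densities in $r$, taken with respect to the sum of the four laws of $\mathcal C$. The statement holds exactly when $\Delta=0$ almost everywhere for all $F,F'$. Pointwise, $\Delta$ has degree at most four in $\varepsilon$. So if the statement holds at $z$ for five values of $\varepsilon$, it holds at $\varepsilon=1$ and is structural.

Let $N_\varepsilon$ be the set of strata where the statement holds at $\varepsilon$ without being structural. Almost every stratum belongs to at most four of these sets, so only countably many of them have positive probability. Finally, the starred kernels give each of their two values probability at least $1/4$. The model is therefore noisy for $\varepsilon>0$. □

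### Proof of Theorem 2 (Soundness)

**Lemma 3.** *In a model supporting $\mathcal I$, (C) holds at certified strata. If the model is causal, (L) holds at linked strata.*

*Proof.* Suppose $w\perp y\mid x$ is trusted. Since $x$ is generated from $T$ with independent noise, row 6 gives (L) or (C). If $w\not\perp x$, then (L) is impossible. If $w\perp x$, then (C) implies (L). If $w\perp y$ is trusted in a causal model, row 5 gives (L). □

*G1.* In a null model, (C) implies $x\perp y$. So G1 applies only to causal models.

*G2.* In a causal model, $x\perp y$ is never structural, and a structural $w\perp y$ implies $w\perp(x,y)$, by rows 4 and 5. So G2 applies only to null models.

*G3.* At a certified stratum, (C) shows that the law of $y$ given $x=a$ is $\int\beta(\cdot\mid a,s)\,Q_z(ds)$, where the argument $a$ is absent in a null model. This holds for almost every $a$ under the law of $x$ at $z$, and hence for $\pi$-almost every $a$ by overlap. Since $S\perp w$, the same integral is the law of $y$ given $w$ under $\mathrm{do}(a)$. This proves (2).

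At a linked stratum, $w\perp y$ holds under the intervention. In a causal model this follows from (L). In a null model it holds because the intervention does not change the law of $(\mathcal W,y)$. This proves (3).

Finally, $\theta$ is linear and $|\theta(g)|\le\sup|h|\cdot E|g|$. So the extension to $\mathcal D$ is well defined and correct. □

### Proof of Theorem 3 (Completeness)

Say that a model *conforms* if it generates $P$, its treatment is an exact copy of $T$, and it satisfies (C) at certified strata and (L) at linked strata.

**Lemma 4.** *Suppose G2 does not apply. Every conforming model, null or causal, supports $\mathcal I$. If $M$ is stable and $\mathcal I$ is the full list, every conforming model is stable.*

*Proof.* Since G2 does not apply, $x\perp y$ is nowhere trusted, and every stratum where $w\perp y$ is trusted is linked. A stratum where $w\perp y\mid x$ is trusted is certified if $w\not\perp x$, and linked otherwise. In a conforming model $T=x$, so (C) and (L) give the conditions in rows 5 and 6. This proves the first claim.

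For the second, let $T^*=x$ and $S^*$ belong to a conforming model, and let $T,S$ belong to $M$. Take a statement that holds at $z$. By stability, its condition in Table 1 holds in $M$. We verify its condition in the conforming model.

*Rows 1–3.* The condition in $M$ implies the same condition with $x$ in place of $T$. That is a property of $P$, and $T^*=x$.

*Rows 4–6.* These are covered by the first claim, since the list is full.

*Row 7.* The alternative $T\perp(w,S)$ occurs only in a null model, where it would give $x\perp y$ and trigger G2. So $w\perp(T,S)$. The stratum is therefore linked, and $w\perp(T^*,S^*)$.

*Row 8.* Up to exchanging $w$ and $w'$, we have $w\perp(w',y)$ at $z$. Thus $w\perp w'$ at $z$, and $w\perp y$ at almost every substratum $(z,w')$ of $\mathcal Z\cup\{w'\}$. These substrata are linked. Combining (L) there with $w\perp w'$ gives $w\perp(w',T^*,S^*)$ at $z$.

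*Row 9.* If $w\perp(w',y)$ or $w'\perp(w,y)$ at $z$, argue as for row 8. Otherwise, up to exchange, $(w,T)\perp(w',S)$. Moreover $w\not\perp x$ at $z$, since $w\perp x$ would give $w\perp(w',y)$. As $w'\perp(w,x)$, almost every substratum $(z,w')$ has $w\not\perp x$. It also has $w\perp y\mid x$, so it is certified. Combining (C) there with $w'\perp(w,x)$ gives $(w,T^*)\perp(w',S^*)$ at $z$. □

All the models constructed below conform. Part (d) therefore follows from Lemma 4 once (a)–(c) are proved.

**(a)** Take a background $(\mathcal W,x^\circ,y^\circ)$ with law $P$, where $x^\circ$ and $y^\circ$ are latent. Set $x=T=x^\circ$ and $y=S=y^\circ$. Then (L) holds at linked strata by definition. At certified strata we have $w\perp y\mid x$, and also $x\perp y$ because G1 does not apply. These give (C). So the model conforms, whether or not $x$ is listed as an argument of $\beta$.

For the ordinary and full lists there are in fact no certified strata. With the full list, $x\perp y$ would be trusted at such strata, triggering G2(i). With the ordinary list, $w\perp y\mid x$ would hold at all strata of $\mathcal Z$, and each stratum would also satisfy $x\perp y$ or $w\perp x$. So $w\perp y$ would hold at all of them and be trusted. This would trigger G2(ii) at the certified strata.

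For these two lists we may therefore enlarge $S$ to $(x^\circ,y^\circ)$, which still satisfies (L). Set $y=y^\circ$ if $x=x^\circ$, and $y=\gamma(x)$ otherwise. Here $\gamma$ is any measurable map into two outcome values $\{b_0,b_1\}$ with $\gamma(a_0)\ne\gamma(a_1)$. This causal model conforms, and
$$P(y=b_1\mid\mathrm{do}(a))=P(x=a,y=b_1)+P(x\ne a)\,1\{\gamma(a)=b_1\}.$$
Exchanging the two values of $\gamma$ changes the contrast between $a_1$ and $a_0$ by $P(x\ne a_0)+P(x\ne a_1)\ge1$. So the contrast is nonzero for at least one of the two choices.

**(b)** If $g\in\mathcal D$, apply Theorem 2. Suppose that $g\notin\mathcal D$.

*Step 1: a separating function.* By the Hahn–Banach theorem there is a bounded function $\delta(\mathcal W)$ with $E[\delta g]\ne0$ and $E[\delta d]=0$ for all $d\in\mathcal D$. Testing against the weights in (2) and (3) gives, for every pair $(w,\mathcal Z)$,
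$$E[\delta\mid w,\mathcal Z]=\begin{cases}0&\text{on certified strata,}\\E[\delta\mid\mathcal Z]&\text{on linked strata.}\end{cases}\tag{4}$$

*Step 2: a conforming model with a spare outcome.* Write $\beta=(1-c)\tilde\beta+c\nu$, where $\tilde\beta$ is a kernel. Let $x^\circ$ be the treatment generated by $M$. If $M$ is causal, put $\tilde S=S$. If $M$ is null, let $\tilde S$ be a draw from $\tilde\beta(\cdot\mid S)$.

The pair $(x^\circ,\tilde S)$ satisfies (C) at certified strata and (L) at linked strata. This follows from Lemma 3, except for (L) in the null case. In that case the law of $(\mathcal W,x^\circ,\tilde S)$ is
$$\frac{P-c\,P_{\mathcal W,x}\otimes\nu}{1-c},$$
so (L) follows from $w\perp(x,y)$.

Independently of everything else, draw $J\sim\mathrm{Bernoulli}(c)$ and $(y_0,y_1)\sim\nu\otimes\nu$. Define latent variables
$$T'=x^\circ,\qquad S'=\begin{cases}(0,\tilde S)&\text{if }J=0,\\(1,y_0,y_1)&\text{if }J=1.\end{cases}$$
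Since $\pi_0$ is not a point mass, there is a measurable map $j$ from treatment values to $\{0,1\}$ with $\pi_0(j=0)>0$ and $\pi(j=1)>0$.

Let $M'$ be the causal model with background $(\mathcal W,T',S')$, treatment $x=T'$, and the following outcome. If $J=1$, set $y=y_{j(x)}$. If $J=0$, draw $y$ from $\tilde\beta(\cdot\mid x,\tilde S)$ when $M$ is causal, and set $y=\tilde S$ when $M$ is null. Then $M'$ generates $P$. It conforms because $S'$ is obtained from $\tilde S$ by independent randomization. Write $Q'$ for its background law.

*Step 3: the perturbation.* Put $\bar h=h-\int h\,d\nu$. On the values of $(T',S')$ with $J=1$, define the signed measure
$$\sigma=1\{j(t)=0\}\,\pi_0(dt)\,\nu(dy_0)\,\bar h(y_1)\,\nu(dy_1).$$
Let $M''$ have the kernels of $M'$ and the background law
$$Q''=Q'+\eta\,(\delta\cdot P_{\mathcal W})\otimes\sigma,$$
where $\eta>0$ satisfies $\eta\sup|\delta|\sup|\bar h|\le c^2$.

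Given $\mathcal W$, the part of $Q'$ with $J=1$ dominates $c^2\,\pi_0\otimes\nu\otimes\nu$. Hence $Q''\ge0$. Integrating out $y_1$ annihilates $\sigma$, so $Q''$ is a probability measure. The measure $\sigma$ is concentrated where $j(x)=0$, and there the observed outcome is $y_0$. Integrating out $y_1$ therefore also shows that $M''$ generates $P$.

The conditional law of $(T',S')$ given $(w,\mathcal Z)$ changes by $\eta\,E[\delta\mid w,\mathcal Z]\,\sigma$. By (4), this change is zero at certified strata, so (C) is preserved. At linked strata it does not depend on $w$, so (L) is preserved. Thus $M''$ conforms.

Under the intervention, a unit with $J=1$ has outcome $y_1$ with probability $\pi(j=1)$, and outcome $y_0$ otherwise. Consequently
$$\theta_{M''}(g)-\theta_{M'}(g)=\eta\,E[\delta g]\;\pi_0(j=0)\,\pi(j=1)\,\mathrm{Var}_\nu(h)\ne0.$$

**(c)** Given a causal model supporting $\mathcal I$, draw each $y_a$ from $\beta(\cdot\mid a,S)$ with independent noise. Given a null model, put $y_a=y$ for all $a$. In both cases $(\mathcal W,x,y_x)\sim P$, and $(\mathcal W,y_a)$ has the interventional law. The vector $(y_a)_a$ satisfies (C) and (L), by Lemma 3 and, for (L) in the null case, by the definition of a linked stratum.

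Conversely, take any law as in the statement and use it as the background, with its treatment coordinate as the latent variable $T$ and with $S=(y_a)_a$. Set $x=T$ and $y=y_x$. This model conforms and has the required interventional laws. □

### Proof of Proposition 1

R2 clearly implies G2. Conversely, under faithfulness, $w\perp x\mid\mathcal Z$ and $w\perp y\mid\mathcal Z$ together imply $w\perp(x,y)\mid\mathcal Z$. So G2 implies R2.

If R1 applies, then $w\not\perp y$ and $w\perp y\mid x$ on a set of strata of positive probability. At these strata, either of $w\perp x$ and $x\perp y$ would imply $w\perp y$. Both therefore fail, and G1 applies.

If G1 applies, then $w\perp y\mid\mathcal Z\cup\{x\}$ and $w\not\perp x\mid\mathcal Z$. If also $w\perp y\mid\mathcal Z$, then G2 would apply as well, contradicting Theorem 2. So R1 applies. □
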